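# Local polynomial autoregression quantiles: a short proof of asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the central limit theorem for local polynomial quantile estimators in time-varying autoregressions, the main theorem of Felix, La Vecchia, Liu and Ma (2023). The proof consists of two elementary lemmas, one decomposition of the score and the martingale central limit theorem. It covers every autoregressive order, polynomial degree and bandwidth allowed in that paper, and it needs no mixing condition. The printed statement requires corrections, which we identify and show to be necessary.

## 1 Introduction

When the coefficients of an autoregression drift slowly, its conditional quantiles can be estimated by fitting polynomials in time over a short window. Theorem 2 of Felix et al. (2023) describes the Gaussian limit of this estimator. Our aim is to reach that limit with fewer tools. We first recall the available arguments and then explain what replaces them.

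### 1.1 Quantile estimation for locally stationary AR processes

For stationary autoregressions, the asymptotic theory of quantile estimators is classical; see Koul and Saleh (1995) and Koenker and Xiao (2006). Under local stationarity (Dahlhaus, 1997), Zhou and Wu (2009) study local linear quantile curves and Xu et al. (2022) study local linear autoregression quantiles. Felix et al. (2023) adapt the latter argument to polynomials of degree $k$.

Their proof starts from a stationary approximation theorem and from a lemma which substitutes the approximation inside the check loss. It expands the loss by Knight's identity, controls the remainder by a variance inequality for mixing processes, and applies the convexity lemma of Pollard (1991). It then computes the mean and the variance of a random bias term, and ends with a central limit theorem for the score. The proofs of the approximation theorem, of three lemmas and of the last step are referred to Xu et al. (2022).

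More recently, Gao et al. (2026) treat time-varying quantile vector autoregressions under a martingale difference condition, through a uniform quadratic expansion of a smoothed loss. Their result concerns $k=1$ and bandwidths of order at most $n^{-1/5}$, and the convergence of the weighted design matrices is among its assumptions.

### 1.2 Projection, coupling and monotonicity

We keep the observed regressors in the criterion, so that the nonsmooth part of the score is handled by orthogonality of martingale differences, as in the stationary case. Three devices do the rest.

*Projection.* We centre at the least squares polynomial approximation of the coefficient curve, instead of its Taylor polynomial. The approximation error then cancels by orthogonality, and no separate analysis of a random bias term is needed. Centring at a best approximation is familiar from misspecified regression (Hjort and Pollard, 1993, Sections 2C and 3D). Here it produces the equivalent kernel of local polynomial smoothing (Fan and Gijbels, 1996).

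*Coupling.* Serial dependence enters only through the design matrix. We control it by one coupling, which freezes the coefficients and refreshes the past at the same time. This replaces the approximation theorem, the substitution lemma and the mixing inequality. Freezing is the basic idea of Dahlhaus (1997), and refreshing the past is used, for instance, by Wu and Shao (2004).

*Monotonicity.* We linearize the score at fixed points only, and we locate the minimizer by one subgradient inequality. This replaces Knight's identity and the convexity lemma. Our Lemma 2 is a score version of the Basic Corollary of Hjort and Pollard (1993), proved by a test point argument in the spirit of Minty (1962). For earlier uses of monotone scores, see Jurečková (1977), Niemiro (1992) and Koenker and Zhao (1996).

Each device thus has antecedents. Our contribution is their combination into a short and complete proof, together with the corrected statement.

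## 2 Local stationarity

### 2.1 A motivating example

A noiseless example indicates which constants to expect. Take the biweight kernel $K(v)=\frac{15}{16}(1-v^2)^2 I(|v|\le 1)$, whose moments of order $2,4,6$ are $1/7$, $1/21$, $5/231$. A polynomial fit of degree $k=2$ or $3$ reproduces the curve $v^2$, so its value at the origin is $0$. The average of the same curve with weights $K$ is $1/7$. Hence the fit does not average with weights $K$. The weights which reproduce all cubics at the origin are
$$K^*(v)=\tfrac74(1-3v^2)K(v),$$
and direct integration gives
$$\int K^{*2}=\frac{805}{572},\qquad \int K^2=\frac57,\qquad \int v^4K^*=-\frac1{33},\qquad \int v^4K=\frac1{21}. \tag{1}$$
We shall prove that $K^*$ governs both the bias and the variance of the quantile estimator.

### 2.2 Autoregression quantile estimation

*Key notions.* We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of vectors or matrices, and $\|Z\|_q=(\mathrm E|Z|^q)^{1/q}$. Fix a level $\tau\in(0,1)$, a rescaled time $u\in(0,1)$ and integers $p\ge1$, $k\ge0$. Dependence on $\tau$ is suppressed. The observations satisfy
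$$X_i=\theta(i/n)^\top U_i+\varepsilon_i,\qquad U_i=(1,X_{i-1},\dots,X_{i-p})^\top,\qquad i=1,\dots,n, \tag{2}$$
where $\theta=(\alpha,\phi_1,\dots,\phi_p)^\top$.

**Assumption 1.** (i) $\theta\in C^{k+1}[0,1]$ and $\sup_t\sum_j|\phi_j(t)|<1$. (ii) The $\varepsilon_i$ are i.i.d., belong to $L_4$ and are independent of the initial vector $U_1$, which is bounded in probability.

Since $\sum_j|\phi_j(u)|<1$, the frozen recursion
$$Y_i=\theta(u)^\top V_i+\varepsilon_i,\qquad V_i=(1,Y_{i-1},\dots,Y_{i-p})^\top, \tag{3}$$
is a causal AR($p$) model. Its stationary solution is a constant plus a moving average with summable coefficients (Brockwell and Davis, 1991, Section 3.1), so it belongs to $L_4$. We set $\Gamma=\mathrm E[V_iV_i^\top]$ under the stationary law.

**Assumption 2.** (i) The distribution function $F$ of $\varepsilon_i$ satisfies $F(0)=\tau$ and has a bounded Lipschitz density $f$ with $f(0)>0$. (ii) $\Gamma$ is nonsingular.

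*Estimation method.* The window is defined by a kernel $K$ and a bandwidth $b=b_n$. We put $N=nb$.

**Assumption 3.** (i) $K$ is a Lipschitz probability density which vanishes outside an interval $[-A,A]$. (ii) $N\to\infty$ and $nb^{2(k+2)}\to0$.

Let $v_i=(i/n-u)/b$ and $\rho_\tau(x)=x\{\tau-I(x<0)\}$. The estimator $\hat\theta_0$ is the first block of any measurable minimizer of
$$(\theta_0,\dots,\theta_k)\mapsto\sum_{i=1}^n K(v_i)\,\rho_\tau\Big\{X_i-\sum_{m=0}^k\frac{(i/n-u)^m}{m!}\,U_i^\top\theta_m\Big\}. \tag{4}$$
The minimum is attained, since the criterion is nonnegative, convex and piecewise linear.

These conditions follow from Assumptions 1–4 of Felix et al. (2023) and their condition on the initial values, given two conventions which are implicit there. One is $f(0)>0$, without which their variance is undefined. The other is $K\ge0$, on which their use of convexity rests. We do not need their mixing condition, moments beyond the fourth, the bound $|\alpha|<1$ or the symmetry of $K$.

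Let $P=(P_0,\dots,P_k)^\top$ be a basis of the polynomials of degree at most $k$ such that $\int PP^\top K$ is the identity matrix. The *equivalent kernel* is
$$K^*(v)=P(0)^\top P(v)\,K(v).$$
By orthonormality, it is the only product of $K$ with a polynomial of degree at most $k$ which satisfies
$$\int qK^*=q(0)\quad\text{for every polynomial } q \text{ of degree at most } k. \tag{5}$$
Finally, set
$$\bar\theta_n=\int\theta(u+bv)K^*(v)\,dv,\qquad \Sigma=\frac{\tau(1-\tau)}{f(0)^2}\,\Gamma^{-1},$$
and let $\omega_n=\sup_{|t-u|\le Ab}|\theta^{(k+1)}(t)-\theta^{(k+1)}(u)|$, which tends to zero.

**Theorem 1.** *Under Assumptions 1–3,*
$$\sqrt{nb}\,(\hat\theta_0-\bar\theta_n)\ \to^{\mathcal D}\ \mathcal N\Big(0,\ \Sigma\int K^{*2}\Big), \tag{6}$$
*and*
$$\bar\theta_n=\theta(u)+b^{k+1}\frac{\theta^{(k+1)}(u)}{(k+1)!}\int v^{k+1}K^*(v)\,dv+O(b^{k+1}\omega_n). \tag{7}$$

For comparison, the conclusion printed in Theorem 2 of Felix et al. (2023) is
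$$\sqrt{nb}\,\Big\{\hat\theta_0-\theta(u)-b^{k+1}\frac{\theta^{(k+1)}(u)}{(k+1)!}\int v^{k+1}K(v)\,dv\Big\}\ \to^{\mathcal D}\ \mathcal N\Big(0,\ \Sigma\int K^2\Big). \tag{8}$$

**Corollary 1.** *Let Assumptions 1–3 hold.*

*(a) If $nb^{2k+3}=O(1)$, or if $\omega_n=O(b^{1/2})$, then (8) holds with $K^*$ in place of $K$. For $k\le1$ and symmetric $K$, we have $K^*=K$.*

*(b) Statement (8) holds as printed if and only if $\int K^{*2}=\int K^2$ and its centring differs from $\bar\theta_n$ by $o(N^{-1/2})$.*

The proofs are in the Appendix. By part (b), Theorem 1 yields (8) in every case in which (8) is true under these assumptions. The next remark shows that the differences between the two statements cannot be removed.

**Remark.** First, $K^*$ is needed when $k\ge2$. For the biweight kernel and $k=2$ or $3$, (1) shows that the true variance is almost twice the one in (8). For $k=3$, the bias constant also has the opposite sign. The discrepancy arises because the original proof takes the limiting Hessian to be block diagonal, whereas $\int v^2K>0$ links the constant and the quadratic terms.

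Second, the remainder in (7) cannot always be dropped, even for $k=1$. Take the biweight kernel, standard Gaussian errors, $\tau=1/2$, $\phi_j\equiv0$, $\alpha(t)=|t-u|^{9/4}$ and $b=n^{-2/11}$. Then $\theta\in C^2$ and $nb^6\to0$, and all the assumptions of Felix et al. (2023) hold. The centring in (8) is zero, but the first coordinate of $\sqrt N\,\bar\theta_n$ equals $\int|v|^{9/4}K>0$. So (8) fails. The original proof uses two unstated conditions: $nb^{2k+3}\to0$ in its first step, and a Taylor remainder $O(b^{k+2})$ in its bias calculation. By (6), either one is enough to drop the remainder.

Third, arbitrary signed kernels cannot be allowed. Let $K_0$ be the biweight kernel and $K(v)=2K_0(v)-K_0(v/3)/3$, so that $\int K=1$ and $\int|v|K<0$. Evaluate (4) at the fitted values $cv_i$, divide by $c$ and let $c\to\infty$. The limit is $\sum_iK(v_i)\rho_\tau(-v_i)=\frac N2\int|v|K+O(1)$, which is negative for large $n$. Hence (4) has no minimizer.

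## 3 Conclusion

Once the estimator is centred at the polynomial projection of the coefficient curve, its Gaussian limit follows from a second moment bound on the design and a pointwise linearization of the score. The argument is the same for all $p$ and $k$. It includes the local constant estimator, as well as bandwidths for which the bias dominates the standard deviation. It is pointwise in $u$ and $\tau$, and we have not addressed uniformity in either.

## 4 Appendix

### 4.1 Proof of Theorem 1

Throughout, $n$ is large and $C$ denotes constants which depend neither on $n$ nor on the time indices. Sums over $i$ run over the window $J=\{i:|v_i|\le A\}$, which has $O(N)$ elements. The $v_i$ form a grid of mesh $1/N$. So, for a Lipschitz function $g$ vanishing outside $[-A,A]$,
$$N^{-1}\sum_i g(v_i)=\int g+O\{\mathrm{Lip}(g)/N\}. \tag{9}$$

We may assume $|U_1|\le n$. Indeed, resetting the initial values to zero when $|U_1|>n$ preserves the assumptions and changes the sample with probability tending to zero. We write $\mathrm E_i$ for expectation given $(U_1,\varepsilon_1,\dots,\varepsilon_{i-1})$. These variables determine $U_i$ and are independent of $\varepsilon_i$.

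The only limit theorem we quote is the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1 and the remarks following it, with the Cramér–Wold device): *if the conditional covariance matrices of a martingale difference array $(\zeta_{ni})$ have row sums converging in probability to a nonrandom matrix $S$, and $\sum_i\mathrm E|\zeta_{ni}|^4\to0$, then $\sum_i\zeta_{ni}\to^{\mathcal D}\mathcal N(0,S)$.*

**Lemma 1.** *Let $D_i=U_iU_i^\top-\Gamma$. Then $\|U_i\|_4\le C$ for $i\in J$ and, for nonrandom numbers $|w_i|\le1$,*
$$\Big\|N^{-1}\sum_i w_iD_i\Big\|_2\le C\,(b^{1/2}+N^{-1/2}).$$

*Proof.* Choose $\lambda\in(0,1)$ with $\sup_t\sum_j|\phi_j(t)|\le\lambda^p$. Suppose that nonnegative numbers satisfy $x_{s-p},\dots,x_{s-1}\le M$ and $x_i\le c+\lambda^p\max_{1\le j\le p}x_{i-j}$ for $s\le i\le s'$. Then, by induction,
$$x_i\le \frac{c}{1-\lambda^p}+M\lambda^{i-s},\qquad s-p\le i\le s'. \tag{10}$$
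Applied to (2), this gives $\|X_i\|_4\le C+n\lambda^{i-1}$, which is bounded for $i\ge nu/2$. The first claim follows.

Fix $s\in J$. Draw $V_s$ from the stationary law of (3), independently of $U_1$ and of all the innovations, and run (3) with $\varepsilon_s,\varepsilon_{s+1},\dots$ For $i\ge s$, the vector $V_i$ has the stationary law and is independent of $U_s$. Moreover,
$$X_i-Y_i=\{\theta(i/n)-\theta(u)\}^\top U_i+\sum_{j=1}^p\phi_j(u)(X_{i-j}-Y_{i-j}).$$
On $J$, the first term has $L_4$ norm at most $Cb$. So (10) gives $\|U_i-V_i\|_4\le C(b+\lambda^{i-s})$ for $i\ge s$ in $J$. Since $V_iV_i^\top-\Gamma$ is centred and independent of $D_s$,
$$\begin{aligned}|\mathrm E\langle D_s,D_i\rangle|&=|\mathrm E\langle D_s,\,U_iU_i^\top-V_iV_i^\top\rangle|\\&\le\|D_s\|_2\,(\|U_i\|_4+\|V_i\|_4)\,\|U_i-V_i\|_4\le C(b+\lambda^{i-s}).\end{aligned}$$
Summing over the pairs $s\le i$ in $J$ yields $\mathrm E|\sum_iw_iD_i|^2\le C(N^2b+N)$. ∎

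**Lemma 2.** *Let $L_n$ be random convex functions on a Euclidean space, with minimizers $\hat t_n$ and subgradients $G_n(t)$. Suppose that, for each fixed $t$,*
$$G_n(t)=Ht-W_n+o_{\rm p}(1),$$
*where $H$ is a nonrandom symmetric positive definite operator and $W_n=O_{\rm p}(1)$. Then $\hat t_n=H^{-1}W_n+o_{\rm p}(1)$.*

*Proof.* Using $H^{1/2}t$ as the variable, we may take $H$ to be the identity. Fix $M,\eta>0$ and a finite $\eta$-net $\mathcal T$ of the ball $\{|t|\le M+3\eta\}$. Consider the event on which $|W_n|\le M$ and $|G_n(t)-t+W_n|\le\eta$ for all $t\in\mathcal T$.

On this event, write $\hat t_n=W_n+Re$ with $R\ge0$ and $|e|=1$, and pick $t\in\mathcal T$ within $\eta$ of $W_n+3\eta e$. Then $|t-W_n|\le4\eta$. Also, $g=G_n(t)$ is within $2\eta$ of $3\eta e$, so that $\langle g,e\rangle\ge\eta$ and $|g|\le5\eta$. Therefore
$$0\ge L_n(\hat t_n)-L_n(t)\ge\langle g,\hat t_n-t\rangle=R\langle g,e\rangle-\langle g,t-W_n\rangle\ge R\eta-20\eta^2.$$
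As $\mathcal T$ is finite, it follows that $\limsup_n\Pr(|\hat t_n-W_n|>20\eta)\le\limsup_n\Pr(|W_n|>M)$. Now let $M\to\infty$. ∎

We turn to the theorem.

**1st step: projection.** Define
$$B_n=\int\theta(u+bv)P(v)^\top K(v)\,dv,\qquad \delta(v)=\theta(u+bv)-B_nP(v).$$
Thus $\delta$ is the residual of the orthogonal projection of $\theta(u+b\,\cdot)$, with weight $K$, on the polynomials of degree at most $k$. It is unchanged if we first subtract from $\theta(u+b\,\cdot)$ its Taylor polynomial of degree $k$, which leaves a function uniformly $O(b^{k+1})$ on $[-A,A]$. Hence
$$\int\delta P^\top K=0,\qquad \sup_{|v|\le A}|\delta(v)|\le Cb^{k+1}. \tag{11}$$

Write the candidate polynomial in (4) as $(B_n+N^{-1/2}T)P(v_i)$, where $T$ ranges over the $(p+1)\times(k+1)$ matrices, and let $\hat T$ correspond to the chosen minimizer. Since $B_nP(0)=\bar\theta_n$,
$$\sqrt N(\hat\theta_0-\bar\theta_n)=\hat TP(0). \tag{12}$$
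Put
$$d(v)=N^{-1/2}TP(v)-\delta(v),\qquad a_i=U_i^\top d(v_i),\qquad Z_i=N^{-1/2}K(v_i)\,U_iP(v_i)^\top.$$
The criterion (4) becomes $\sum_iK(v_i)\rho_\tau(\varepsilon_i-a_i)$. It is convex in $T$, with subgradient
$$G_n(T)=\sum_i\{I(\varepsilon_i<a_i)-\tau\}Z_i=\sum_i\xi_iZ_i-W_n,$$
where
$$\xi_i=I(\varepsilon_i<a_i)-I(\varepsilon_i<0),\qquad W_n=\sum_i\{\tau-I(\varepsilon_i<0)\}Z_i.$$
The summands of $W_n$ are martingale differences, so $\mathrm E|W_n|^2\le\sum_i\mathrm E|Z_i|^2\le C$.

**2nd step: linearization.** Fix $T$, on which the constants may now depend, and let $h=N^{-1/2}+b^{k+1}$. By (11), $|d|\le Ch$ on $[-A,A]$, so $|a_i|\le Ch|U_i|$. Assumption 3(ii) gives $h\to0$ and
$$r_n:=\sqrt N\,h\,(b^{1/2}+N^{-1/2})=b^{1/2}+(nb^{2k+4})^{1/2}+h\to0.$$
We have $\mathrm E_i\xi_i=F(a_i)-F(0)$ and $\mathrm E_i\xi_i^2=|F(a_i)-F(0)|\le C|a_i|$. Using $U_iU_i^\top=D_i+\Gamma$, we split $\sum_i\xi_iZ_i=S_1+S_2+S_3+S_4$, where
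$$\begin{aligned}
S_1&=\sum_i(\xi_i-\mathrm E_i\xi_i)Z_i, &
S_2&=\sum_i\{F(a_i)-F(0)-f(0)a_i\}Z_i,\\
S_3&=\frac{f(0)}{\sqrt N}\sum_iK(v_i)\,D_i\,d(v_i)P(v_i)^\top,\quad &
S_4&=\frac{f(0)}{\sqrt N}\,\Gamma\sum_iK(v_i)\,d(v_i)P(v_i)^\top.
\end{aligned}$$

- Martingale differences are orthogonal, so $\mathrm E|S_1|^2\le C\sum_i\mathrm E(|a_i||Z_i|^2)\le Ch$.
- The density is Lipschitz, so $\mathrm E|S_2|\le C\sum_i\mathrm E(a_i^2|Z_i|)\le C\sqrt N h^2\le Cr_n$.
- Lemma 1, applied entry by entry with weights of order $h$, gives $\|S_3\|_2\le Cr_n$.
- The function $KdP^\top$ is Lipschitz uniformly in $n$, and its integral is $N^{-1/2}T$ by (11). So (9) gives $S_4=f(0)\Gamma T+O(N^{-1/2})$.

Consequently, $G_n(T)=f(0)\Gamma T-W_n+o_{\rm p}(1)$.

**3rd step: the limit.** Lemma 2, with $HT=f(0)\Gamma T$, and (12) yield
$$\sqrt N(\hat\theta_0-\bar\theta_n)=\frac{\Gamma^{-1}}{f(0)}\sum_i\zeta_{ni}+o_{\rm p}(1),\qquad \zeta_{ni}=N^{-1/2}K^*(v_i)\{\tau-I(\varepsilon_i<0)\}U_i.$$
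The $\zeta_{ni}$ are martingale differences with $\sum_i\mathrm E|\zeta_{ni}|^4=O(1/N)$. By Lemma 1 and (9),
$$\sum_i\mathrm E_i[\zeta_{ni}\zeta_{ni}^\top]=\frac{\tau(1-\tau)}N\sum_iK^*(v_i)^2(\Gamma+D_i)=\tau(1-\tau)\,\Gamma\int K^{*2}+o_{\rm p}(1).$$
The martingale central limit theorem gives (6).

Finally, uniformly in $|v|\le A$,
$$\theta(u+bv)=\sum_{m=0}^{k+1}\frac{\theta^{(m)}(u)}{m!}(bv)^m+O(b^{k+1}\omega_n).$$
Integrating against $K^*$ and using (5) gives (7). ∎

### 4.2 Proof of Corollary 1

(a) Multiplied by $\sqrt N$, the remainder in (7) is $O\{(nb^{2k+3})^{1/2}\omega_n\}$. This tends to zero in the first case because $\omega_n\to0$, and in the second because $nb^{2k+4}\to0$. If $k\le1$ and $K$ is symmetric, then $K$ itself satisfies (5), so $K^*=K$.

(b) The left-hand side of (8) is that of (6) plus a nonrandom vector $c_n$, equal to $\sqrt N$ times the difference of the centrings. Sufficiency is then immediate. Conversely, if (8) holds, tightness forces $(c_n)$ to be bounded. Each of its limit points $c$ satisfies $\mathcal N(c,\Sigma\int K^{*2})=\mathcal N(0,\Sigma\int K^2)$. Hence $c_n\to0$ and $\int K^{*2}=\int K^2$. ∎
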